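# Averaging of Fast Periodic Switching, One Input at a Time

Claude

*Autonomous unpublished manuscript*

**Executive Summary:** Bin et al. [1] justify fast periodic lockdowns by an averaging theorem. It concerns a control-affine system with $C^1$ vector fields, on a compact set that is invariant under all admissible inputs. It compares a solution driven by bounded measurable periodic inputs with a solution driven by constants. On each bounded time interval, their distance is bounded linearly in the initial distance, the largest period, and the largest gap between the mean of an input and the corresponding constant. The periods need not be commensurate. We prove this theorem in full, with explicit constants, using the triangle inequality and a recursion of the form $w_{k+1}\le(1+LT)w_k$.

**Disclaimer:** The theorem is that of [1], and the ingredients of our proof are classical. Our contribution is their arrangement. The claim of simplicity is a comparison with the proofs known to us, which are listed in the **Discussion**. Those in [1] and [8] were compared directly with ours. The older ones are described from memory, in their standard form.

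## Author summary

- **Motivation.** The simplest way to compare a periodic system with its average is to look at both once per period. This appears to be impossible when the inputs have no common period.
- **Approach and finding.** We replace the inputs by constants one at a time. Consecutive systems differ in a single input, so they can be compared once per period of that input.
- **Significance.** The whole proof has three short steps and quotes no lemma. It needs no integration by parts, change of variables or smoothing.

## Introduction

The Fast Periodic Switching Policy (FPSP) of [1] alternates short periods of work and lockdown. Its mathematical basis is Theorem 1 of that paper, which says that on bounded time intervals the switched epidemic follows an average epidemic, up to an error linear in the period. The proof there integrates by parts, bounds the derivatives of the vector fields along the solution, and applies Gronwall's lemma. It then estimates the primitives of the oscillating inputs.

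The theory of averaging offers several other routes to such estimates. The textbook one removes the oscillation by a near-identity change of variables [2], [3]; see [4] for a recent nonsmooth version. Besjes [5] instead bounds an oscillatory integral by freezing the state on each period, and Artstein [6] also works by comparing integrals. A third route, due to Eckhaus [7], replaces the solution by its moving average.

The closest earlier work on several unrelated periods is that of Bright [8], [9]. In [8, Lemma 3.3 and Theorem 4.5], he treats differential inclusions by smoothing the whole right-hand side over one period after another. He compares consecutive systems through moving averages and a Gronwall-type inequality, and adds up the errors.

We use two ideas from this literature. The first is to *telescope through intermediate systems*, as Bright does, although our intermediate systems involve no smoothing. The second is to *freeze the state for one step and iterate the resulting error bound*. This is the classical convergence argument for Euler's method [10]. In averaging it is used through polygonal approximations, notably by Plotnikov (see [11]).

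Our observation is that the two ideas together are the entire proof. When two systems differ in one input and are frozen at the same point, all the other inputs cancel identically, whatever their periods. The Euler argument then applies directly to the two exact solutions.

## Results

Part (i) fixes the model, Part (ii) explains the argument, and Part (iii) applies the estimate to the FPSP.

### (i) The switched system

Let $m\ge1$, and let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Fix real numbers $\beta_i^-\le\beta_i^+$ and put $U=\prod_{i=1}^m[\beta_i^-,\beta_i^+]$. An *input* is a measurable map $\beta:[0,\infty)\to U$. The system is

$$
\dot x(t)=F(x(t),\beta(t)),\qquad F(p,b):=f_0(p)+\sum_{i=1}^m b_if_i(p). \tag{1}
$$

It includes the SIR and SIDARTHE models considered in [1].

### (ii) One input, one period

Suppose that two inputs $u$ and $v$ agree except in coordinate $i$, where $u$ has a $T_i$-periodic function $\beta_i$ and $v$ has a constant $\beta_i^*$. At any fixed point $p$,

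$$
F(p,u(s))-F(p,v(s))=(\beta_i(s)-\beta_i^*)\,f_i(p). \tag{2}
$$

If $\beta_i^*$ is the mean of $\beta_i$, the right-hand side integrates to zero over a period. Solutions in a compact set move only $O(T_i)$ in that time, so freezing them costs $O(T_i^2)$. A bounded time interval contains $O(1/T_i)$ periods, which accounts for a total error of order $T_i$. The **Appendix** carries this out in detail.

### (iii) Consequence for the FPSP

Under an FPSP with period $T$ and duty-cycle $\mathrm{DC}$, the mean of $\beta_i$ is $\beta_i^*=\mathrm{DC}\,\beta_i^++(1-\mathrm{DC})\beta_i^-$. Suppose that the switched solution $x^{\rm FPSP}$ and the average solution $x^*$ start in a compact set that is invariant under all inputs. With the constants $L$ and $M$ defined below, Theorem 1 gives

$$
\|x^{\rm FPSP}(t)-x^*(t)\|\le e^{L\tau}\|x^{\rm FPSP}(0)-x^*(0)\|+mM(e^{L\tau}+1)\,T,\qquad 0\le t\le\tau .
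$$

This is Inequality (5) of [1], with explicit coefficients.

## Materials and methods

### *Mathematical results*

We write $\|\cdot\|$ for the Euclidean norm. Solutions of (1) are understood in the usual integral sense. A set $K$ is *positively invariant for every input* if, for each input and each initial state in $K$, the solution remains in $K$ for all $t\ge0$.

Given a compact set $K$, fix $L,M>0$ such that, for all $p,q\in K$, $b\in U$ and $1\le i\le m$,

$$
\|F(p,b)\|\le M,\qquad \|f_i(p)\|\le M,\qquad \|F(p,b)-F(q,b)\|\le L\|p-q\|. \tag{3}
$$

These constants exist because $U$ is bounded and $f_0,\dots,f_m$ are bounded and Lipschitz on a closed ball containing $K$. They depend only on $K$, $U$ and the vector fields.

**Theorem 1** ([1, Theorem 1], with explicit functions). *Let $K\subset\mathbb R^n$ be compact and positively invariant for (1) for every input. Define the strictly increasing functions $\alpha_1,\alpha_2,\alpha_3:[0,\infty)\to[0,\infty)$ by*

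$$
\alpha_1(t)=e^{Lt},\qquad \alpha_2(t)=mM\,(e^{Lt}+1),\qquad \alpha_3(t)=\frac{mM}{L}\,(e^{Lt}-1).
$$

*Take any $x_0,x_0^*\in K$, any $\beta^*\in U$, any $T_1,\dots,T_m>0$, and any input $\beta$ whose $i$-th component is $T_i$-periodic for each $i$. Let $x$ solve (1) from $x_0$ with input $\beta$, and let $x^*$ solve (1) from $x_0^*$ with the constant input $\beta^*$. Set*

$$
\mathcal{IC}=\|x_0-x_0^*\|,\qquad \mathcal P=\max_i T_i,\qquad \mathcal A=\max_i\left|\frac1{T_i}\int_0^{T_i}\beta_i(s)\,ds-\beta_i^*\right| .
$$

*Then, for every $t\ge0$,*

$$
\sup_{0\le s\le t}\|x(s)-x^*(s)\|\le\alpha_1(t)\,\mathcal{IC}+\alpha_2(t)\,\mathcal P+\alpha_3(t)\,\mathcal A. \tag{4}
$$

◁

**Comment A:** The following remarks describe the scope of the result. The proof does not depend on them.

- **A1:** Differentiability is used only to obtain (3). The theorem therefore also holds for locally Lipschitz vector fields.

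- **A2:** Periodicity is used only through the inequalities
$$
\left|\int_{kT_i}^{(k+1)T_i}(\beta_i(s)-\beta_i^*)\,ds\right|\le T_i\,\mathcal A,\qquad 1\le i\le m,\quad k=0,1,2,\dots \tag{5}
$$
So (4) holds for any input and any number $\mathcal A$ satisfying (5). In an FPSP, for example, the working days may be placed differently in each period.

- **A3:** The exponential rate is no worse than that in [1]. If each $f_i$ is $L_i$-Lipschitz on $K$, then $L$ can be any positive number not smaller than $L_0+\sum_{i=1}^m\max(|\beta_i^-|,|\beta_i^+|)L_i$, which is the rate found there. In [1], $L_i$ is taken to be the maximum of $\|Df_i\|$ on $K$. For nonconvex $K$ this need not be a Lipschitz constant, which is why we used a ball containing $K$.

- **A4:** The linear order in $\mathcal P$ cannot be improved. Consider $\dot x=\beta(t)(1-x^2)$ with $K=U=[-1,1]$ and $x_0=x_0^*=\beta^*=0$. Let $\beta$ equal $1$ on the first half of each period $T$, and $-1$ on the second half. Then $\mathcal{IC}=\mathcal A=0$ and $x^*\equiv0$, while $x(T/2)=\tanh(T/2)\sim T/2$ as $T\to0$.

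## Discussion and Concluding Remarks

### Main findings

- Theorem 1 of [1] follows, under its original hypotheses, from one estimate over one period of one input.
- The proof requires neither a common period nor small periods, and it uses only the two constants in (3).

### Elaborated discussion

The table lists what each route needs beyond bounds such as (3) and the triangle inequality.

| Route | Auxiliary objects | Steps |
|---|---|---|
| Bin et al. [1] | Primitives of $\beta_i-\beta_i^*$ | Integration by parts; chain rule; Gronwall's lemma; period-by-period bound on the primitives |
| Near-identity transformation [2]–[4] | Periodic primitives; a corrected state | Bound on the correction; product and chain rules; Gronwall's lemma; return to the original state |
| Besjes [5] | An oscillatory integral along a solution | Freezing on each period; summation with a remainder; a separate Gronwall argument |
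| Moving averages [7], [8] | Smoothed solutions; a chain of smoothed systems in [8] | Bound on the smoothing error; bound on the defect of the smoothed solution; Gronwall's lemma; Fubini's theorem for several periods |
| Polygonal approximation [11] | A polygon for each system | Comparison of each solution with its polygon; a recursion between the polygons |
| This paper | $m-1$ further solutions of (1) | Freezing on one period; a geometric recursion |

Most of the earlier routes treat the cancellation of the oscillation and the growth of the error as separate problems. Here one inequality, (7) below, handles both. Its iteration plays the role of Gronwall's lemma and needs only $1+LT\le e^{LT}$. Every curve in the proof is an exact solution of (1), so there is no approximate solution to construct and later remove. Nothing is differentiated once (3) is known.

Some of the cited methods achieve more than is needed here. Near-identity transformations lead to higher-order approximations, and [8] and [11] cover differential inclusions. Our proof also uses the invariance of $K$ under the intermediate inputs. This is part of the hypothesis of the theorem, although the proof in [1] needs only that $x$ and $x^*$ stay in $K$.

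### Concluding remarks

Like the original estimate, (4) grows exponentially with time, so it is informative on bounded intervals. The simulations and the supervisory feedback loop of [1] are outside the scope of this paper.

## References

[1] M. Bin, P. Cheung, E. Crisostomi, P. Ferraro, H. Lhachemi, R. Murray-Smith, C. Myant, T. Parisini, R. Shorten, S. Stein and L. Stone, "Post-lockdown abatement of COVID-19 by fast periodic switching," arXiv:2003.09930, Version 6, 2020.

[2] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[3] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[4] H. Abdelfattah, S. A. Eisa and P. Stechlinski, "Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control," arXiv:2606.00969, 2026.

[5] J. G. Besjes, "On the asymptotic methods for non-linear differential equations," *J. Mécanique*, vol. 8, 1969.

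[6] Z. Artstein, "Averaging of time-varying differential equations revisited," *J. Differential Equations*, vol. 243, pp. 146–167, 2007.

[7] W. Eckhaus, "New approach to the asymptotic theory of nonlinear oscillations and wave-propagation," *J. Math. Anal. Appl.*, vol. 49, 1975.

[8] I. Bright, "Tight bounds for averaging multi-frequency differential inclusions, applied to control systems," arXiv:1402.6750, 2014.

[9] I. Bright, "Tight estimates for general averaging applied to almost-periodic differential equations," *J. Differential Equations*, vol. 246, 2009.

[10] E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.

[11] S. Klymchuk, A. Plotnikov and N. Skripnik, "Overview of V. A. Plotnikov's research on averaging of differential inclusions," *Physica D*, vol. 241, 2012.

## Appendix

### Proof of Theorem 1

**Step 1: one input at a time.** For $0\le i\le m$, let $x^i$ be the solution of (1) with input

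$$
u^i=(\beta_1^*,\dots,\beta_i^*,\beta_{i+1},\dots,\beta_m),
$$

starting from $x_0$ if $i=0$ and from $x_0^*$ otherwise. Thus $x^0=x$ and $x^m=x^*$. All these solutions stay in $K$, so by (3) they move with speed at most $M$.

Fix $i\ge1$ and write $T=T_i$ and $d(t)=\|x^{i-1}(t)-x^i(t)\|$.

**Step 2: one period.** Let $r=kT$ for an integer $k\ge0$, and put $p=x^{i-1}(r)$. By (2), for almost every $s\in[r,r+T]$,

$$
\dot x^{i-1}-\dot x^i=\big[F(x^{i-1},u^{i-1})-F(p,u^{i-1})\big]+(\beta_i-\beta_i^*)f_i(p)+\big[F(p,u^i)-F(x^i,u^i)\big], \tag{6}
$$

where all functions of time are evaluated at $s$. By (3) and the speed bound, the first bracket has norm at most $LM(s-r)$, and the second has norm at most $L\,d(r)+LM(s-r)$. Since $\beta_i$ is $T$-periodic, the integral of the middle term over $[r,r+T]$ has norm at most $TM\mathcal A$. Integrating (6) therefore gives

$$
d(r+T)\le d(r)+LT\,\big(d(r)+c\big),\qquad\text{where } c:=MT+\frac{M\mathcal A}{L}. \tag{7}
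$$

**Step 3: iteration.** By (7), the numbers $w_k=d(kT)+c$ satisfy $w_{k+1}\le(1+LT)w_k$. Hence $w_k\le e^{LkT}w_0$. Given $t\ge0$, choose $k$ with $kT\le t<(k+1)T$. The speed bound gives $d(t)\le d(kT)+2MT$, so

$$
d(t)\le e^{Lt}\big(d(0)+c\big)-c+2MT=e^{Lt}d(0)+M(e^{Lt}+1)\,T+\frac ML(e^{Lt}-1)\,\mathcal A .
$$

Here $T\le\mathcal P$, while $d(0)=\mathcal{IC}$ for $i=1$ and $d(0)=0$ for $i>1$. Summing over $i=1,\dots,m$ yields

$$
\|x(t)-x^*(t)\|\le\alpha_1(t)\,\mathcal{IC}+\alpha_2(t)\,\mathcal P+\alpha_3(t)\,\mathcal A .
$$

The right-hand side is nondecreasing in $t$, which proves (4). ∎
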